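# The Memory Cost of Near-Optimal Trading under Power-Law Impact

Claude

*Autonomous unpublished manuscript*

**Abstract.** A trading rule can use only the part of its signal's history that it has stored. Smerlak recently showed that, in stationary quadratic trading with power-law impact, the optimal response to an Ornstein–Uhlenbeck (OU) predictor has no exact finite-dimensional linear time-invariant realization. We determine the memory needed to approach that response. For a Gaussian OU predictor, pure power-law impact, and bleeding exposure, the smallest finite-state trader earning a fraction $1-\varepsilon$ of the optimal value has $N$ states, where $\log N\sim\log^3(1/\varepsilon)/(12\pi^2)$ as $\varepsilon\to0$. The constant is independent of the impact exponent and the signal speed. The lower bound covers nonlinear and randomized stationary policies without continuity or contraction assumptions, and a deterministic recursive trader attains it. We also obtain the sharp constant with instantaneous costs and inventory risk. For the same predictor, no completely monotone impact kernel requires more memory at leading order.

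## I. Introduction

An investor who trades on a forecast must decide how much of its history to keep. With transient impact, that history matters even when the forecast is Markov, because earlier forecasts prompted trades that still affect prices. An implementation holds finitely many bits and therefore gives up some value.

The size of this loss depends on how impact decays. With exponential decay, the optimal position can be computed from two moving averages [1,2]. For the power-law decay suggested by market data [3], Smerlak [1] finds that the optimal trading rate is a fractional derivative of the predictor. Its transfer function is nonrational, which excludes an exact finite-dimensional linear time-invariant realization. This leaves open how much a finite implementation must lose, and whether a nonlinear encoding of the past can avoid the obstacle.

In this paper we answer both questions at leading order, for a Gaussian OU predictor in the stationary model of [1]. Let $\varepsilon$ be the permitted relative loss and put $L=\log(1/\varepsilon)$. Under power-law impact, the least number of states satisfies
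$$
\log N(\varepsilon)=\frac{\Lambda}{24\pi^2}L^3+O(L^{5/2}).
$$
Here $\Lambda=2$ for pure power-law impact with bleeding exposure. It takes explicit smaller values when there is an instantaneous cost, or when inventory risk replaces bleeding.

We prove the lower bound by measuring the information about the past signal that future trades must reveal. We attain it with a trader that stores different time scales at different precisions and refreshes them at different rates. The construction applies to every completely monotone kernel and shows that the fractional market of [1] is a hardest case in that class. By comparison, the exponential market of [2] needs only order $L$ bits.

The closest earlier results count real state variables. Song [4] proves that order $L^2$ linear states are necessary and sufficient to forecast processes with algebraic or fractional memory. The constants in those two bounds differ, and the nonlinear bounds there assume contraction. Andersson and Yehudayoff [5] bound the dimension needed for exact online convolution with continuous state maps, and remark on an extension to Lipschitz approximate algorithms. Root-exponential errors are classical in rational approximation [6,7] and underlie Markovian approximations of fractional kernels [8]. Our argument also gives the sharp number of linear states for trading, a companion result in that tradition.

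Two other lines of work precede our count of bits. Information-theoretic compression of the past is studied in [9] and, for linear-quadratic control, in [10]. Cubic logarithmic entropy is known for classes of Laplace transforms [11]. That result concerns describing a function once. A trader must update its description indefinitely, and cannot consult the history it has discarded. Our contribution is the sharp law for that problem, with error measured by lost trading value.

Section II defines the model and the measures of memory. Section III states the results, and Section IV discusses their scope. The appendices contain the proofs.

## II. Trading with finite memory

In this section we recall the optimal policy of [1], express the loss of any other policy as a spectral norm, and specify what a trader may remember. Logarithms are natural and $\varepsilon$ is sufficiently small. Constants $C$ may change from line to line and, unless stated otherwise, depend on the market.

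### A. The quadratic trading problem

*Predictor.* The signal $\alpha$ is a centered stationary Gaussian OU process with respect to the trader's filtration. We choose units in which its variance and mean-reversion rate equal one. Writing $E_y$ for the spectral measure of a stationary process $y$, with total mass $\|y\|_2^2=\mathbb E y_t^2$, we have $dE_\alpha=d\omega/[\pi(1+\omega^2)]$.

*Market.* The position follows $\partial_t\pi_t=u_t-\beta\pi_t$, where $u$ is the trading rate and $\beta$ is the bleeding rate. A policy is an adapted position, jointly stationary with the signal, for which the friction term in
$$
J=\mathbb E[\alpha_t\pi_t]-\frac12\int\widehat f\,dE_\pi,
\qquad \widehat f(\omega)=\lambda+(\beta^2+\omega^2)\widehat g(\omega),
$$
is finite. We assume $\beta,\lambda\ge0$ and $\beta+\lambda>0$. The market is *completely monotone* if
$$
\widehat g(\omega)=\eta+\int_{(0,\infty)}\frac{2r}{r^2+\omega^2}\,\varsigma(dr)
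$$
is finite and positive for $\omega\ne0$, with $\eta\ge0$ and $\varsigma\ge0$. Impact is then an instantaneous cost plus a mixture of decaying exponentials. A *power-law market* is the special case
$$
\widehat g(\omega)=\eta+\gamma|\omega|^{2\nu-2},
\qquad \eta\ge0,\quad\gamma>0,\quad\tfrac12<\nu<1. \tag{1}
$$

*Loss.* As recalled in Appendix A, friction factors as $\widehat f(\omega)=(\beta^2+\omega^2)/|\psi(i\omega)|^2$, where
$$
\psi(s)=\psi_0+\psi_\infty s+\int_{(0,\infty)}\frac{s}{s+q}\,\mu(dq),
\qquad \psi_0,\psi_\infty,\mu\ge0. \tag{2}
$$
The Wiener–Hopf solution [1, Sec. III A and Appendix A] gives $u^\star=c\,\psi(\partial_t)\alpha$ and optimal value $v^\star=c^2/2$, with $c=\psi(1)/(1+\beta)$. It also gives $v^\star-J=\frac12\int\widehat f\,dE_{\pi-\pi^\star}$ for every policy.

We divide all positions by $c\psi(1)$ and divide $\psi$ by $\psi(1)$. Then $\psi(1)=1$, $u^\star=\psi(\partial_t)\alpha$, and the relative loss is
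$$
\mathcal R:=1-\frac J{v^\star}
=\int\frac{\beta^2+\omega^2}{|\psi(i\omega)|^2}\,dE_{\pi-\pi^\star}. \tag{3}
$$

### B. Measures of memory

*Finite-state traders.* The trader chooses a clock period $h>0$. Its ticks $t_k$ have a uniform phase independent of the signal. It has a state $X_k\in\{1,\dots,N\}$ and follows
$$
X_k=\mathsf T(X_{k-1},\alpha_{t_k}),
\qquad u_t=\mathsf u(X_k)\quad(t_k\le t<t_{k+1}), \tag{4}
$$
with arbitrary measurable maps $\mathsf T,\mathsf u$. We evaluate it in a stationary regime of the Markov chain $(\alpha_{t_k},X_k)$. Let $N(\varepsilon)$ be the least $N$ for which $\mathcal R\le\varepsilon$ is attainable.

*Linear traders.* These follow $\partial_tZ=\mathsf AZ+\mathsf b\alpha$ and $u=\mathsf c\cdot Z+\mathsf d\alpha$, with $\mathsf A$ a stable $n\times n$ matrix. Let $n(\varepsilon)$ be the least $n$ for which $\mathcal R\le\varepsilon$ is attainable.

*General policies.* Our lower bound uses a broader notion. Put $\mathcal G=\sigma(\alpha_t:t\ge0)$. A policy has *memory $(n,N)$* if its trades after time zero,
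$$
\pi_t-\pi_0+\beta\int_0^t\pi_s\,ds,\qquad t>0,
$$
are measurable with respect to $\mathcal G$ together with:

- a random variable $X$ taking at most $N$ values;
- variables $Z_1,\dots,Z_n$ in the closed linear span of the signal;
- a random element $\xi$ independent of the signal.

The variable $X$ may depend on the past in any way. The element $\xi$ supplies clocks and randomization at no charge. Finite-state traders have memory $(0,N)$, and linear traders have memory $(n,1)$.

## III. Sharp memory laws

In this section we give the memory requirement under power-law impact, state the lower bound for general policies, and compare markets. All statements use the predictor and assumptions of Sec. II A.

### A. Power-law impact

For the market (1), define
$$
p_-=\begin{cases}1,&\beta>0,\\1+4\nu,&\beta=0,\end{cases}
\qquad
p_+=\begin{cases}1,&\eta=0,\\5-4\nu,&\eta>0,\end{cases}
\qquad
\Lambda=\frac1{p_-}+\frac1{p_+}.
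$$

**Theorem 1.** *In a power-law market, as $L=\log(1/\varepsilon)\to\infty$,*
$$
\log N(\varepsilon)=\frac{\Lambda}{24\pi^2}L^3+O(L^{5/2}),
\qquad
n(\varepsilon)=\frac{\Lambda}{4\pi^2}L^2+O(L^{3/2}).
$$

Equivalently, the least relative loss attainable with $k$ bits is
$$
\exp\!\left[-(1+o(1))\left(\frac{24\pi^2\log2}{\Lambda}\,k\right)^{1/3}\right].
$$
For impact decaying as $t^{-1/2}$, which corresponds to $\nu=3/4$, the constant $\Lambda$ takes the following values.

| | $\eta=0$ | $\eta>0$ |
|---|---|---|
| Bleeding exposure, $\beta>0$ | $2$ | $3/2$ |
| Ordinary holdings, $\beta=0<\lambda$ | $5/4$ | $3/4$ |

Instantaneous costs reduce the importance of power-law impact at short times. Without bleeding, inventory risk does the same at long times. Each lowers the constant while preserving the cubic law.

### B. A bound for general policies

**Theorem 2.** *In a power-law market, every policy with memory $(n,N)$ and loss at most $\varepsilon$ satisfies*
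$$
\log N\ge\frac12\int_0^L\left(\frac{\Lambda\ell^2}{4\pi^2}-n\right)_+d\ell-CL^2\log L. \tag{5}
$$
*If $N=1$, then $n\ge\Lambda L^2/(4\pi^2)-CL\log L$.*

This gives both lower bounds in Theorem 1. It also shows that the leading number of bits is unchanged if the trader observes the signal continuously, randomizes, and receives $o(L^2)$ exact moving averages for free.

### C. Comparing markets

**Theorem 3.** *There are absolute constants $C,L_0$ such that every completely monotone market satisfies*
$$
\log N(\varepsilon)\le\frac{L^3}{12\pi^2}+CL^{5/2}\qquad(L\ge L_0).
$$
*In the exponential market $\widehat g=\eta+\gamma/(\theta_m^2+\omega^2)$, with $\beta=0$ and $\eta,\gamma,\theta_m,\lambda>0$, we have $\log N(\varepsilon)=\Theta(L)$.*

By Theorem 1, the universal constant $1/(12\pi^2)$ cannot be lowered. Pure power-law impact with bleeding attains it for every $\nu\in(1/2,1)$.

### D. Origin of the cubic law

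The following picture is informal, but it guides both proofs. Let $x$ be the logarithm of a decay rate, and set
$$
P(x)=p_-|x|\quad(x<0),\qquad P(x)=p_+x\quad(x\ge0).
$$
History at scale $x$ accounts for a share of value of order $e^{-P(x)}$. After we retain $\rho$ features per unit of $x$, the next feature accounts for about $e^{-P(x)-2\pi^2\rho}$.

The features worth keeping fill the triangle $\rho\ge0$, $P(x)+2\pi^2\rho<L$, whose area is $\Lambda L^2/(4\pi^2)$. Each needs $\frac12[L-P(x)-2\pi^2\rho]$ nats. Total memory is therefore the volume of a pyramid with that base and height $L/2$.

## IV. Scope and extensions

*What is counted.* We count the state carried from one tick to the next. We do not charge for the transition table, the computation, or the clock rate, which is a power of $1/\varepsilon$ in our construction. A trader that reads its own position or impact must count the stored information as memory, since small trades could otherwise be used to record data. Our construction reads only the signal.

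*Accuracy and predictors.* The results are asymptotic. Their error terms do not justify using the leading terms at moderate accuracy. We have not determined the law for the history-dependent Matérn predictors of [1], or for nonstationary objectives. We prove that (5) is sharp at its two ends, the purely finite-state and purely linear cases, and leave the intermediate trade-off open.

## V. Conclusion

For a Gaussian OU predictor, the nonrational response found in [1] has a definite storage cost. Approaching its value within a fraction $\varepsilon$ requires order $\log^3(1/\varepsilon)$ bits, however the past is encoded. At leading order, a trader that updates its state recursively needs no more memory than one allowed to compress its entire history at once.

## Appendix A: The market factor

In this appendix we record the properties of $\psi$ used in both bounds.

### 1. Completely monotone markets

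Write $\widehat f/(\beta^2+\omega^2)=\mathcal S(\omega^2)$. The function $\mathcal S(z)$ is Stieltjes: it is a nonnegative constant plus a positive mixture of the functions $1/(z+t)$, $t\ge0$.

Functions of the form (2) are called complete Bernstein functions. The nonzero ones are exactly the reciprocals of nonzero Stieltjes functions. They are also exactly the positive multiples of
$$
\exp\int_0^\infty\left(\frac t{1+t^2}-\frac1{z+t}\right)\chi(t)\,dt,
\qquad 0\le\chi\le1
$$
[12, Theorems 6.10 and 7.3]. If $\chi(t)$ represents $1/\mathcal S$, define $\psi$ using $\chi(q^2)$. The substitution $t=q^2$ gives $|\psi(i\omega)|^2=1/\mathcal S(\omega^2)$ after adjusting the multiple. This factorization is known from fluctuation theory [13]. The factor is outer because it has positive real part in the right half-plane.

For $\operatorname{Re}s\ge0$, the terms in (2) lie in a sector of opening at most $\pi/2$. The sum of their moduli is therefore at most $\sqrt2|\psi(s)|$. Each modulus is between $1$ and $\sqrt2$ times the value of that term at $|s|$. Hence
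$$
2^{-1/2}\psi(|s|)\le|\psi(s)|\le2^{1/2}\psi(|s|). \tag{A1}
$$
Since $\psi(q)$ is nondecreasing and $\psi(q)/q$ is nonincreasing, we have $\min(1,q)\le\psi(q)\le\max(1,q)$ and, for all $r>0$,
$$
\frac{\omega^2}{2(\omega^2+r^2)}
\le\frac{|\psi(i\omega)|^2}{\psi(r)^2}
\le\frac{2(\omega^2+r^2)}{r^2}. \tag{A2}
$$

### 2. Power-law markets

Put $a=1-\nu\in(0,1/2)$. Up to normalization,
$$
\mathcal S(z)=\eta+\gamma z^{-a}+\frac{\lambda}{\beta^2+z}.
$$
By (A1), $\psi(q)\le Cq^a$, so $\psi_0=\psi_\infty=0$. Analytic continuation gives $\psi(s)\psi(-s)=1/\mathcal S(-s^2)$ for nonreal $s$. The boundary values of $1/\mathcal S$ on the negative axis are continuous. Stieltjes inversion therefore gives $q\,\mu(dq)=m(q)\,dq$, where
$$
m(q)=\frac1\pi\operatorname{Im}\psi(-q+i0)
\ \propto\ \frac{q^{-2a}}{\psi(q)\,|\mathcal S(-q^2+i0)|^2}.
$$

This density is locally bounded. As $q\to0$ or $q\to\infty$, one term of $\mathcal S$ dominates, so (A1) gives $m(q)/\psi(q)\asymp q^{-2a}/\mathcal S(q^2)$. At infinity this ratio has order $1$ if $\eta=0$, and $q^{-2a}$ otherwise. At zero it has order $1$ if $\beta>0$, and $q^{2\nu}$ otherwise. Consequently the weight
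$$
\sigma(x)=\frac{m(q)}{\psi(q)}\frac{\sqrt q}{1+q},\qquad q=e^x,
$$
satisfies, for some $x_*$,
$$
\sigma(x)\le Ce^{-P(x)/2}\quad(x\in\mathbb R),
\qquad
\sigma(x)\ge C^{-1}e^{-P(x)/2}\quad(|x|\ge x_*). \tag{A3}
$$

## Appendix B: The information in future trades

In this appendix we prove Theorem 2. We construct averages of future trades that every near-optimal policy must reproduce accurately, and then bound their dependence on the past.

### 1. Test averages

A *test function* $\phi$ is a finite real combination of decaying exponentials on $[0,\infty)$. Let $\Phi$ be its Laplace transform, and set
$$
\Xi=\Phi\psi,\qquad \|\phi\|_*=\sup_\omega|\Xi(i\omega)|.
$$
Define $u[\phi]=\int_0^\infty\phi(t)u_t\,dt$ by integration by parts:
$$
u[\phi]=-\phi(0)\pi_0+\int_0^\infty(\beta\phi-\phi')\pi_t\,dt.
$$
This is a function of the trades after time zero. Its multiplier on the position has squared modulus $(\beta^2+\omega^2)|\Phi(i\omega)|^2$. Thus (3) gives
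$$
\mathbb E\bigl(u[\phi]-u^\star[\phi]\bigr)^2\le\mathcal R\,\|\phi\|_*^2. \tag{B1}
$$

Let $Y_\phi=u^\star[\phi]-\mathbb E[u^\star[\phi]\mid\mathcal G]$. The OU process is Markov and reversible, so
$$
\alpha_{-t}=e^{-t}\alpha_0+\sqrt2\int_0^te^{-(t-s)}\,dW_s,
$$
where $W$ is a Brownian motion independent of $\mathcal G$.

The term $s/(s+q)$ in (2) contributes $\alpha_t-q\int_0^\infty e^{-qr}\alpha_{t-r}\,dr$ to the rate. For $t>0$, this differs from $-qe^{-qt}\int_0^\infty e^{-qr}\alpha_{-r}\,dr$ by a $\mathcal G$-measurable variable. It follows that
$$
Y_\phi=-\sqrt2\int\frac{q\Phi(q)}{1+q}
\left(\int_0^\infty e^{-qt}\,dW_t\right)\mu(dq). \tag{B2}
$$
The exchange of integrals is valid in $L^2$, because $|\Phi(i\omega)\,\omega/(i\omega+q)|\le C_\phi/(1+q)$ and $\int(1+q)^{-1}d\mu<\infty$.

Define
$$
A(\phi)=\int_{\mathbb R}\Xi(e^x)^2\sigma(x)\,dx,
\qquad
D(\phi)=\frac1\pi\int_0^\infty|\Xi(i\omega)|^2\frac{d\omega}\omega.
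$$
In the right half-plane, $|\Xi(s)/\sqrt s|\le C_\phi|s|^{a-1/2}/(1+|s|)$. By the Paley–Wiener theorem, $\Xi(s)/\sqrt s$ is the Laplace transform of a real function $\chi\in L^2(0,\infty)$ with $\|\chi\|_2^2=D(\phi)$. Equation (B2) gives $\mathbb E[Y_\phi\int\chi\,dW]=-\sqrt2A(\phi)$. Hence, for $\phi\ne0$,
$$
\mathbb EY_\phi^2\ge\frac{2A(\phi)^2}{D(\phi)}>0. \tag{B3}
$$

### 2. Counting informative averages

**Lemma 1.** *For each $\ell\ge2$, there is a finite-dimensional space $\mathcal T_\ell$ of test functions such that*
$$
\dim\mathcal T_\ell\ge\frac{\Lambda\ell^2}{4\pi^2}-C\ell\log\ell,
\qquad
\mathbb EY_\phi^2\ge e^{-\ell}\|\phi\|_*^2\quad(\phi\in\mathcal T_\ell).
$$

*Proof.* It suffices to treat large $\ell$. We use logarithmic nodes with linearly tapered density, a standard device in rational approximation [14]. For each integer $k$ with $|k|\ge x_*+2$, place nodes at $k+i/\rho_k$, $0\le i<\rho_k$, where
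$$
\rho_k=\left\lfloor\frac{(\ell-P(k))_+}{2\pi^2}\right\rfloor.
$$
Call them $x_1,\dots,x_d$. Then $d=\Lambda\ell^2/(4\pi^2)+O(\ell)$ and $|x_j|\le\ell+1$. Set
$$
\vartheta_j=\prod_{i\ne j}\tanh\frac{|x_i-x_j|}2.
$$

Within distance $3\log\ell$ of $x_j$, the nodes are at least $1/\rho$ apart, with $\rho=(\ell-P(x_j))/(2\pi^2)+C\log\ell$. Their contribution to $-\log\vartheta_j$ is at most
$$
2\sum_{i\ge1}\log\coth\frac i{2\rho}
\le2\rho\int_0^\infty\log\coth\frac y2\,dy=\frac{\pi^2\rho}2.
$$
The other nodes contribute $O(d\ell^{-3})$. By (A3),
$$
\vartheta_j^{-2}\le\ell^Ce^{\ell/2}\sigma(x_j+y),\qquad0\le y\le1. \tag{B4}
$$

Put $r_j=e^{x_j}$, and take $\phi$ in the span of the functions $e^{-r_jt}$. The intervals $[x_j,x_j+1/d)$ are disjoint. Averaging over shifts gives $y\in[0,1/d]$ such that the points $q_j=r_je^y$ satisfy
$$
\sum_j\Xi(q_j)^2\sigma(x_j+y)\le dA(\phi).
$$
Cauchy–Schwarz and (B4) now give
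$$
\left(\sum_j\frac{|\Xi(q_j)|}{\vartheta_j}\right)^2\le\ell^Ce^{\ell/2}A(\phi). \tag{B5}
$$

Let $\Pi(s)=\prod_j(s-q_j)/(s+r_j)$. Expanding $\Phi/\Pi$ in partial fractions yields
$$
\Phi(s)=\sum_j\frac{\Phi(q_j)\Pi(s)}{\Pi'(q_j)(s-q_j)}.
$$
Since $r_j\le q_j\le e^{1/d}r_j$, we have $|\Pi(i\omega)|\le e$ and $|\Pi'(q_j)|\ge\vartheta_j/(2q_j)$. Therefore
$$
|\Xi(i\omega)|\le2e\sum_j\frac{|\Xi(q_j)|}{\vartheta_j}\,k_j(\omega),
\qquad
k_j(\omega)=\frac{q_j|\psi(i\omega)|}{\psi(q_j)|i\omega-q_j|}.
$$

By (A2), $k_j\le\sqrt2$. Also $k_j(\omega)\le e^{C\ell}\min(\omega^a,\omega^{a-1})$ for $\omega>0$. These two bounds imply $\int_0^\infty k_j^2\,d\omega/\omega\le C\ell$. By (B5) and the triangle inequality, both $\|\phi\|_*^2$ and $D(\phi)$ are at most $\ell^Ce^{\ell/2}A(\phi)$.

Substitution in (B3) gives $\mathbb EY_\phi^2\ge\ell^{-C}e^{-\ell}\|\phi\|_*^2$. Applying this construction at $\ell-C\log\ell$ proves the lemma. ∎

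### 3. Proof of Theorem 2

Take the sum of the spaces $\mathcal T_{L-k}$ over integers $1\le k\le L-2$. Let $\mathcal T'$ be its subspace on which $Y_\phi$ is uncorrelated with $Z_1,\dots,Z_n$. Its codimension is at most $n$. By Gaussianity, the family $(Y_\phi)_{\phi\in\mathcal T'}$ is independent of $\mathcal H=\mathcal G\vee\sigma(Z,\xi)$.

Simultaneously diagonalize the positive definite form $\mathbb EY_\phi^2$ and the error form in (B1). We obtain a basis $(\phi_i)$ of $\mathcal T'$ for which the variables $Y_i=Y_{\phi_i}$ are independent standard Gaussians. Write
$$
\delta_i=\mathbb E\bigl(u[\phi_i]-u^\star[\phi_i]\bigr)^2.
$$
On $\mathcal T'\cap\mathcal T_{L-k}$, the error form is at most $e^{-k}\mathbb EY_\phi^2$. The min–max principle gives
$$
\#\{i:\delta_i\le e^{-k}\}\ge(\dim\mathcal T_{L-k}-n)_+.
$$

The variable $\widetilde Y_i=u[\phi_i]-\mathbb E[u^\star[\phi_i]\mid\mathcal G]$ is determined by $X$ and $\mathcal H$. It estimates $Y_i$ with mean-square error $\delta_i$. The Gaussian rate–distortion bound [15] states that its mutual information with $Y_i$ is at least $\frac12\log^+(1/\delta_i)$. Using the independence properties above, we obtain
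$$
\log N\ge I(Y;X\mid\mathcal H)=I(Y;X,\mathcal H)
\ge\sum_iI(Y_i;\widetilde Y_i)
\ge\frac12\sum_k(\dim\mathcal T_{L-k}-n)_+.
$$
Lemma 1 and comparison of the sum with an integral prove (5). If $N=1$, the term $k=1$ must vanish, which proves the second assertion. ∎

## Appendix C: Constructing the traders

In this appendix we prove the upper bounds in Theorems 1 and 3. For a power-law market, $P$ and $\Lambda$ are as in Sec. III. For a general completely monotone market we take $P(x)=|x|$ and $\Lambda=2$. In that case all constants in the construction are absolute.

### 1. Frequency bands

Our policies trade at rate $u=\partial_tU$ for a stationary adapted process $U$. The position is $U-\beta(\partial_t+\beta)^{-1}U$, or simply $U$ when $\beta=0$. Let $\|U\|_\psi$ be the norm of this position defined by the quadratic form (3). By (A2),
$$
\|U\|_\psi\le\frac{\sqrt2}{\psi(r)}\,\|(\partial_t+r)U\|_2
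\qquad(r>0). \tag{C1}
$$

Set $w=\lceil\sqrt L\rceil$ and $Q=e^{2w^2}\ge\varepsilon^{-2}$. For integers $-2w\le b<2w$, put $x_b=bw$, $q_b=e^{x_b}$, and $I_b=[q_b,e^wq_b)$. Define
$$
H(s)=\frac{c_-}{s+Q^{-1}}+\frac{c_+}{s+Q}+\sum_bH_b(s),
\qquad H_b(s)=\int_{I_b}\frac{\mu(dq)}{s+q},
$$
where
$$
c_-=\psi_0+\mu((0,Q^{-1}))\le2,
\qquad c_+=Q\left(\psi_\infty+\int_{[Q,\infty)}\frac{\mu(dq)}q\right)\le2Q.
$$

On the imaginary axis, passing from $\psi(s)$ to $sH(s)$ changes each slow term of (2) by a relative amount at most $|1+Qs|^{-1}$. It changes each fast term by a relative amount at most $|s|/|s+Q|$. The sector bound in Appendix A gives
$$
\left|1-\frac{sH(s)}{\psi(s)}\right|
\le\sqrt2\left(\frac1{|1+Qs|}+\frac{|s|}{|s+Q|}\right). \tag{C2}
$$
Integrating against $E_\alpha$ shows that $U=H(\partial_t)\alpha$ has loss $O(1/Q)=o(\varepsilon)$. It remains to approximate this $U$ within $o(\sqrt\varepsilon)$ in $\|\cdot\|_\psi$.

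Put $\mu_b=\mu(I_b)$, and omit bands of zero mass. We always have $\mu_b\le(1+e^w)\psi(q_b)$. This bound, or (A3) in a power-law market, gives
$$
\frac{\mu_b}{\psi(q_b)}e^{-|x_b|/2}\le e^{Cw-P(x_b)/2}.
$$
Choose $\ell_b=\frac12(L-P(x_b))_++C_1w$, with $C_1$ fixed and large enough that
$$
\frac{\mu_b}{\psi(q_b)}e^{-|x_b|/2-\ell_b}\le\sqrt\varepsilon\,e^{-3w}. \tag{C3}
$$
Comparison with integrals gives
$$
\sum_bw\ell_b=\frac{\Lambda L^2}4+O(L^{3/2}),
\qquad
\sum_bw\ell_b^2=\frac{\Lambda L^3}{12}+O(L^{5/2}). \tag{C4}
$$

We use Zolotarev's bound in the following form [16, Corollary 3.2 and Theorem 3.3]. For $0<r<r'$ and each integer $j\ge0$, there is a product $B(q)=\prod_{i=1}^j(q-r_i)/(q+r_i)$, with $r_i\in[r,r']$, such that
$$
\max_{[r,r']}B^2\le4\exp\left(-\frac{\pi^2j}{\log(4r'/r)}\right). \tag{C5}
$$

### 2. Linear traders

On band $I_b$, take $j=\lceil(w+2)\ell_b/\pi^2\rceil$ in (C5), so that $B^2\le4e^{-\ell_b}$. We apply Galerkin approximation in $L^2(I_b,\mu)$ on the space
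$$
\mathcal V=\left\{\frac{p(q)}{q\prod_i(q+r_i)}:\deg p\le j+1\right\},
$$
which contains the constants. Let $\mathsf M$ be the compression of multiplication by $q$ to $\mathcal V$. It is symmetric and positive definite. Thus $\widetilde H_b(s)=\int(s+\mathsf M)^{-1}1\,d\mu$ is a positive combination of at most $j+2$ exponential filters.

Fix $s=i\omega\ne0$. Write $z=(s+q)^{-1}$, $\widetilde z=(s+\mathsf M)^{-1}1$, and $\|y\|_s^2=\int(|\omega|+q)|y|^2d\mu$. For all $v\in\mathcal V$ we have $\int(s+q)(z-\widetilde z)v\,d\mu=0$. Since $|\int(s+q)|y|^2d\mu|\ge\|y\|_s^2/\sqrt2$, it follows that $\|z-\widetilde z\|_s\le\sqrt2\|z-v\|_s$. Consequently
$$
|H_b-\widetilde H_b|
=\left|\int(s+q)(z-\widetilde z)(z-v)\,d\mu\right|
\le\sqrt2\|z-v\|_s^2.
$$

Choose $v=[1-R(q)/R(-s)]/(s+q)$, with $R(q)=qB(q)$ or $R(q)=B(q)/q$. Both choices belong to $\mathcal V$. As $|B(-s)|=1$, we obtain
$$
|H_b-\widetilde H_b|
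\le\frac{Ce^{2w-\ell_b}\mu_b}{|\omega|+q_b}
\min\left(\frac{q_b}{|\omega|},\frac{|\omega|}{q_b}\right)^2.
$$
The last factor has $L^2(E_\alpha)$ norm at most $Ce^{-|x_b|/2}$. By (C1) and (C3), each band contributes an error at most $Ce^{-w}\sqrt\varepsilon$. The total is $o(\sqrt\varepsilon)$, and (C4) gives the asserted bound on $n(\varepsilon)$.

### 3. Storing one band

Rounding a slow variable at every tick would accumulate too much error. We instead keep an archive that is rounded infrequently, together with a small, precise buffer for recent inputs. Organizing a convolution's history by time scale is familiar from fast convolution methods [17].

A *component* is a finite-state machine whose input and output are constant between ticks. Its output is a function of its state. Its next state is a function of its state and current input.

**Lemma 2.** *Let $w,\ell\ge1$ and $0<h\le e^{-\ell-w}$. Let $\kappa(t)=\int e^{-qt}\varrho(dq)$ for $t\ge0$, where $\varrho$ is a probability measure on $[1,e^w]$. There is a component with period $h$ and at most*
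$$
\exp\left[\frac{w+3}{2\pi^2}(\ell+w+3)^2+C\log^2(1/h)\right]
$$
*states whose output stays within $Ce^{-\ell}$ of $\kappa*y$ on every two-sided run with input $|y|\le1$. The constant $C$ is absolute.*

*Proof.* A past input $|y|\le1$ leaves the future response
$$
F_y(t)=\int_0^\infty\kappa(t+s)y(-s)\,ds,\qquad t\ge0.
$$
Let $K$ be the set of these responses. Let $K_\tau$ be the subset produced by inputs supported in $[-\tau,0]$. We use the norm $\|F\|=\sup_{t\ge0}e^{t/2}|F(t)|$. The set $K$ is bounded, and the shift $\mathsf S_\tau F=F(\cdot+\tau)$ contracts this norm by $e^{-\tau/2}$.

*Archive.* Cauchy–Schwarz gives $\|F\|\le\|e^{t/2}F'\|_{L^2}$ on the span of $K$. The function $-e^{t/2}F_y'$ is the image of $e^{-s/2}y(-s)$ under the operator $\Gamma$ on $L^2(0,\infty)$ with kernel
$$
\int q\,e^{-(q-1/2)(t+s)}\varrho(dq).
$$
This input has norm at most one. The operator is positive, has trace at most one, and has quadratic form $\int q\,|\mathcal L\varphi(q-\frac12)|^2\varrho(dq)$, where $\mathcal L$ is the Laplace transform.

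Take $B$ of degree $j$ from (C5) on $[\frac12,e^w]$. On a subspace of codimension $j$, we can write $\mathcal L\varphi=B\,\mathcal L\varphi_1$ with $\|\varphi_1\|_2=\|\varphi\|_2$. The decreasing eigenvalues of $\Gamma$, indexed from zero, are therefore at most
$$
a_j=4e^{-\pi^2j/(w+3)}.
$$

Put $\delta=e^{-\ell-w}$. The image of the unit ball under $\Gamma$ lies in an ellipsoid with semiaxes $a_j$. Discarding axes shorter than $\delta$ costs at most $\delta$. Volume comparison bounds a maximal $2\delta$-separated subset of the remaining ellipsoid by $\prod_{a_j\ge\delta}(2a_j/\delta)$. Choosing a representative from each resulting cell that comes from $K$ gives a $6\delta$-net contained in $K$. Its logarithmic size is at most
$$
\sum_{j\ge0}\left(\ell+w+3-\frac{\pi^2j}{w+3}\right)_+
\le\frac{w+3}{2\pi^2}(\ell+w+3)^2+\ell+w+3.
$$

*Buffer.* For $0<\tau\le e^{-w}$, elements of $K_\tau$ have the expansion
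$$
\sum_{i\ge0}\frac{(-1)^i}{i!}
\left[\int_0^\tau(s/\tau)^iy(-s)\,ds\right]
\int(q\tau)^ie^{-qt}\varrho(dq).
$$
Each bracket lies in $[-1,1]$, and each final integral has norm at most one. Keep $O(\log(1/h))$ terms and round their brackets to a small multiple of $h^2$. Choosing representatives as before gives an $h^2$-net contained in $K_\tau$, with logarithmic size $O(\log^2(1/h))$.

*Updates.* Let $k_0=\lfloor e^{-w}/h\rfloor$ and $\tau=k_0h\ge e^{-w}/2$. The state consists of a counter $0\le i<k_0$, an archive $F$ in the net of $K$, and a buffer $G$ in the net of $K_{ih}$. We take $K_0=\{0\}$. This state represents the response $\mathsf S_{ih}F+G$.

On input $y$, form
$$
G^+=\mathsf S_hG+yF_{\mathbf 1_{[-h,0]}}\in K_{(i+1)h}.
$$
If $i+1<k_0$, round $G^+$ to its net and advance the counter. Otherwise round $\mathsf S_\tau F+G^+$ to the net of $K$, and reset the buffer and counter. This sum belongs to $K$, because its two parts come from inputs with disjoint supports.

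Errors at successive resets obey
$$
\mathrm{err}'\le e^{-\tau/2}\,\mathrm{err}+k_0h^2+6\delta
\le e^{-\tau/2}\,\mathrm{err}+7\delta.
$$
They are bounded, so on a two-sided run they are at most $C\delta/\tau\le Ce^{-\ell}$. Between resets the buffer adds at most $\delta$.

The component outputs the represented response at $t=0$. Since $\kappa*y$ is $2$-Lipschitz, holding this output for one tick adds at most $2h$. Counting the archive, buffer, and counter completes the proof. ∎

### 4. Assembling a finite-state trader

*Filtering the bands.* Write $\mathsf E_r=r/(s+r)$ for the exponential moving average with rate $r$. On band $b$, put $r=q_b/2$ and $z=q/r-1$. Direct expansion gives
$$
\frac1{s+q}
=\frac1r\left(\mathsf E_r-z\mathsf E_r^2+\frac{z^2}{1+z}\mathsf E_r^3\right)
+\mathsf E_r\,\frac{z^3/(1+z)}{s+q}\,\mathsf E_r(1-\mathsf E_r).
$$
After integration against $\mu$, the process $H_b(\partial_t)\alpha$ is a combination of three iterated moving averages plus
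$$
\mathsf E_r(\kappa_b*y_b),\qquad y_b=\mathsf E_r(1-\mathsf E_r)\alpha.
$$
Here $\kappa_b$ is a positive mixture of exponentials with rates in $I_b$ and total mass $M_b\le4e^{2w}\mu_b$. The input $y_b$ is Gaussian, with variance at most $\min(1,r)/(1+r)\le2e^{-|x_b|}$. Clipping it at $\Theta_b=Le^{-|x_b|/2}$ therefore changes it by at most $Ce^{-L^2/8}$ in $L^2$.

*Rounding the network.* Take $h=e^{-C_2L}$, with $C_2$ to be fixed below. At each tick, store the signal clipped to $[-L,L]$ and rounded toward zero to a multiple of $h$. The resulting step function is within $C(\sqrt h+e^{-L^2/4})$ of $\alpha$ in $L^2$.

Implement each moving average by its exact one-tick recursion followed by rounding. If its rate is $r$ and its input is bounded by $\Theta$, round toward zero to a multiple of $\Theta(rh)^2$. This uses $O((rh)^{-2})$ states. Summing the geometric series of rounding errors, and adding the drift within a tick, gives uniform error $O(\Theta rh)$.

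Implement convolution with $\kappa_b$ by clipping its computed input at $\Theta_b$ and applying Lemma 2, with $\ell=\ell_b$ and time measured in units of $1/q_b$. The rescaled period $q_bh$ meets the hypothesis when $C_2$ is large. Relative to exact convolution of the clipped input, the component has error
$$
|\Delta_b|\le CM_bq_b^{-1}\Theta_be^{-\ell_b}.
$$
By (C1) and (C3),
$$
\sum_b\|\mathsf E_{q_b/2}\Delta_b\|_\psi
\le C\sum_b\frac{M_b\Theta_be^{-\ell_b}}{\psi(q_b)}
\le CwLe^{-w}\sqrt\varepsilon=o(\sqrt\varepsilon). \tag{C6}
$$

The network has bounded depth and $O(w)$ components. Its coefficients, amplitudes, rates, and filter $L^1$ norms are at most $e^{CL}$, and clipping is $1$-Lipschitz. Its output is thus a step function
$$
\widetilde U=U+\sum_b\mathsf E_{q_b/2}\Delta_b+\zeta,
\qquad \|\zeta\|_2\le e^{CL}\bigl(\sqrt h+e^{-L^2/8}\bigr), \tag{C7}
$$
with $|\widetilde U|\le e^{CL}$. The constants in these two bounds do not depend on $C_2$.

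*Producing trades.* Add a final register $V_k$. Obtain $V_{k+1}$ by rounding $V_k+hQ(\widetilde U_{t_k}-V_k)$ toward zero to a multiple of $h^2$. For $hQ\le1$, this preserves the bound $|V_k|\le e^{CL}$. On $[t_k,t_{k+1})$, trade at rate $(V_{k+1}-V_k)/h$. This rate is determined by the current state, so the trader has the form (4).

The linear interpolation $V$ satisfies $(\partial_t+Q)V=Q\widetilde U+O(he^{CL})$. Enlarging $\zeta$ within the bound (C7), we can write
$$
V-U=(\mathsf E_Q-1)U+\mathsf E_Q\sum_b\mathsf E_{q_b/2}\Delta_b+\mathsf E_Q\zeta.
$$
We bound the three terms in $\|\cdot\|_\psi$. By (C2), $|sH/\psi|$ is bounded, so the first has squared norm at most
$$
C\int\frac{\omega^2}{Q^2+\omega^2}\,dE_\alpha=O(1/Q).
$$
The second is $o(\sqrt\varepsilon)$ by (C6), since $\mathsf E_Q$ is a contraction. By (C1), the third is at most $\sqrt2Q\|\zeta\|_2$. This is $o(\sqrt\varepsilon)$ once $C_2$ is fixed large enough. Hence $\mathcal R\le\varepsilon$ in every stationary regime.

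Such a regime exists. Start the chain $(\alpha_{t_k},X_k)$ with a stationary signal and any state. Its laws have densities bounded by one with respect to Gaussian measure times counting measure. Their Cesàro averages therefore have a weak-* limit point, which is an invariant probability law. Fill in the signal with OU bridges and add the independent clock phase. The resulting position is stationary and adapted, and the signal remains OU in the enlarged filtration.

*Counting states.* The input, final register, and moving averages contribute $O(wL)$ to $\log N$. Lemma 2 and (C4) give
$$
\log N\le\sum_b\left[\frac{w+3}{2\pi^2}(\ell_b+w+3)^2+O(L^2)\right]+O(wL)
=\frac{\Lambda L^3}{24\pi^2}+O(L^{5/2}).
$$
This completes Theorem 1 and proves the first part of Theorem 3. ∎

### 5. Exponential impact

In the exponential market of Theorem 3, $U=\pi^\star$ is a positive combination of two moving averages [1, Sec. III B]. The preceding construction needs only those averages, the input, and the final register. Hence $\log N(\varepsilon)=O(L)$.

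Conversely, $\mu$ consists of two atoms and $\psi_0=\psi_\infty=0$, so (B1) and (B2) still hold. For $\phi(t)=e^{-t}$, the variable $Y_\phi$ is a nondegenerate Gaussian independent of $\mathcal G$ and the clock. Any trader with loss at most $\varepsilon$ estimates it with mean-square error at most $C\varepsilon$. The information bound in Appendix B then gives $\log N\ge L/2-C$. ∎
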